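# Contact Depth: Nearly Tight Convergence Bounds for Vehicular FL on Every Mobility Trace

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much any federated learning (FL) scheme can learn from a given flow of vehicles. To every trace of contacts and sparsification ratios, fixed independently of the data, we attach a combinatorial quantity, its *contact depth* $P$. Consider $L$-smooth convex losses with a common minimizer of norm at most $D$. We give a scheme that needs no mobility prediction and attains error $LD^2P^{-2+o(1)}$. This holds for a finite fleet with arbitrary losses. It also holds for vehicles drawn i.i.d. from a population, if each uploads in one round only or, with an extra logarithm of the dimension, if the losses are quadratic. In high dimension, no randomized gradient-based scheme beats $LD^2/P^2$ by more than logarithmic factors and the inverse square of the smallest sparsification ratio. The last factor disappears for zero-respecting schemes with data-independent masks. For a finite fleet with full uploads, we remove every heterogeneity assumption. There we also determine the non-convex rate of zero-respecting schemes up to one logarithm. As an application, slow vehicles and fast platoons can have a joint depth of the order of the product of their separate depths.**

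***Index Terms*—Vehicular federated learning, dwell time, sparse uploads, lower bounds, acceleration.**

## I. Introduction

A roadside server trains a model with whichever vehicles are in range. Some stay for many rounds. Others pass so quickly that they upload only part of one update. Tu et al. [1] study this setting. They bound the convergence of one scheme in terms of participation and sparsification ratios, and they optimize vehicle selection against that bound.

Such a bound does not say what the traffic itself allows. Two difficulties stand in the way. *First*, hearing one vehicle ten times differs from hearing ten vehicles once, and sparse uploads blur the distinction. *Second*, order matters. A large platoon measures one gradient accurately, whereas a few slow vehicles support many sequential but inaccurate steps.

We show that one quantity accounts for both effects. For a stretch of rounds $I$, let $q(I)$ be the share of the data that can go unheard during $I$. Cut the trace into stretches. Charge $1$ for a single round and $q(I)^{-1/2}$ for a longer stretch. The cheapest total is the contact depth $P$. Our contributions are as follows.

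- We give a scheme with error $LD^2P^{-2+o(1)}$ on every trace, for smooth convex losses whose gradients at the optimum are small. For an i.i.d. population, it requires quadratic losses (at the price of a logarithm of the dimension) or one upload round per vehicle (Theorem 1).
- We prove a nearly matching lower bound on every trace, allowing local training and full knowledge of future mobility. It loses a factor $\alpha_{\min}^2$, where $\alpha_{\min}$ is the smallest nonzero sparsification ratio, unless the scheme is zero-respecting with data-independent masks (Theorem 2).
- For a finite fleet with full uploads, we treat arbitrary heterogeneity and non-convex losses. The non-convex lower bound is for zero-respecting schemes (Theorem 3).
- For an i.i.d. population with quadratic losses, we show that greedy online selection meets the guarantee of the best offline schedule, up to a constant (Corollary 1).

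Section II reviews earlier work. Section III presents the scheme, Section IV the lower bounds, and Section V the selection rule. Section VI evaluates three traffic patterns, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

Work on vehicular FL mostly allocates resources for a particular training rule [1], [2], [3]. Analyses of irregular participation bound particular algorithms through summaries such as delays or availability statistics [4], [5], [6].

Minimax rates are known for regular schedules. With $K$ fresh samples in each of $R$ rounds and a common minimizer, the rate is $LD^2(R^{-2}+(KR)^{-1})$ [7]. Novoselov et al. [8] study how the oracle model affects federated optimization under interpolation. Woodworth et al. [9] treat arbitrary dependency graphs, with lower bounds that depend on the depth and size of the graph. Closest in aim is Tyurin [10], who obtains tight time complexities for arbitrary worker speeds. His noise is fresh at every query, and his optimal method for heterogeneous data hears from every worker in every iteration.

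Our scheme nests the accelerated proximal point method [11], [12]. The nesting follows gradient sliding [13], recursive preconditioning [14] and nested variance reduction [15]. Reusing sampled Hessians is statistical preconditioning [16], and rolling masks appear in [17]. Our lower bounds build on chains split between clients [18], rarely revealed links [19], randomly sparsified uploads [20] and conditioning on matrix–vector queries [21].

The new elements are the contact depth, a hard chain matched in time to a given trace, and a scheme whose total waiting is bounded by the same quantity. We know of no earlier characterization that holds trace by trace for returning or lingering vehicles with sparse uploads.

## III. Proposed Scheme

### A. Considered Scenario

Training lasts $R$ rounds and involves finitely many vehicles. A *trace* gives a ratio $\alpha_k^r\in[0,1]$ for each vehicle $k$ and round $r$. It is fixed independently of the losses. Vehicle $k$ is *active* in round $r$ if $\alpha_k^r>0$. Uploads are *full* if all ratios lie in $\{0,1\}$.

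In each round, the server broadcasts an arbitrary message. Each active vehicle evaluates its loss $f_k:\mathbb R^d\to\mathbb R$ and its gradient at adaptively chosen points. It then uploads at most $\lceil\alpha_k^rd\rceil$ coordinates of a vector, specified by a *mask*. All parties have unlimited memory. Unlike in [1], masks need only apply to uploads.

We use two data models.

- *Fleet model.* The losses are arbitrary and $F=\sum_k\gamma_kf_k$, with known weights $0<\gamma_k\le1/2$ summing to one. This is the objective of [1].
- *Population model.* The losses are i.i.d. and $F=\mathbb Ef_k$.

*Assumption 1:* Each $f_k$ has an $L$-Lipschitz gradient.

*Assumption 2:* Each $f_k$ is convex, and $F$ has a minimizer $w^*$ with $\|w^*\|\le D$.

Let $\sigma^2$ be the mean of $\|\nabla f_k(w^*)\|^2$ over the fleet or population. Throughout, $c$ and $C$ denote positive absolute constants.

*Definition 1:* For an interval $I$ of rounds, let $A_k=\sum_{r\in I}\alpha_k^r$ and $a_k=\min\{1,A_k\}$. The *blind weight* of $I$ is
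$$
q(I)=\begin{cases}\max\{\gamma(S):\sum_{k\in S}A_k<1\},&\text{fleet model},\\[2pt] 1/\max\{1,\sum_k a_k\},&\text{population model},\end{cases}
$$
where $\gamma(S)=\sum_{k\in S}\gamma_k$. A set $S$ with $\sum_{k\in S}A_k<1$ is *light* in $I$. The *cost* of $I$ is $1$ if $I$ is a single round, and $q(I)^{-1/2}\in[1,\infty]$ otherwise. The *contact depth* $P$ is the minimum total cost of a partition of $\{1,\dots,R\}$ into intervals.

With full uploads, $q(I)$ is the weight of the silent vehicles in the fleet model. In the population model it is the reciprocal of the number of distinct vehicles heard, capped at one.

### B. Procedures

*1) Requests:* A *difference request* at $(x,a)$ asks for $g_k=\nabla f_k(x)-\nabla f_k(a)$. A *plain request* at $x$ asks for $g_k=\nabla f_k(x)$. Each request has a *quality* $\theta<1$. The server rebroadcasts it until the elapsed interval $I$ satisfies $q(I)\le\theta$. The next request starts in the following round.

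*2) Sparse Uploading:* Place the coordinates evenly on a circle of length one. For each request, each vehicle starts at an independent uniform position and uploads consecutive arcs of lengths $\alpha_k^r$. The server thus holds $\mathbf m_k\odot g_k$, where each entry of the mask $\mathbf m_k$ equals one with probability $a_k$.

*3) Aggregation:* In the fleet model, let $X=\{k:a_k<1,\ \gamma_k>2\theta a_k\}$. The estimates in the two models are, respectively,
$$
\hat g=\sum_{k\notin X}\frac{\gamma_k}{a_k}\,\mathbf m_k\odot g_k
\qquad\text{and}\qquad
\hat g=\frac{\sum_k\mathbf m_k\odot g_k}{\sum_ka_k}.
$$

*4) Model Update:* Fix a target $\epsilon$ with $\kappa=LD^2/\epsilon\ge16$, and let $\chi\ge16$ be as in Theorem 1. Set
$$
B=\big\lceil e^{\sqrt{\ln\kappa\ln\ln\kappa}}\big\rceil,\quad T=20B,\quad\rho=T^{-6},\quad
\lambda_i=\frac{L}{\rho B^{2i}},\quad\theta_i=\frac{\rho^2\lambda_i}{\chi L}.
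$$
Let $h$ be the least index with $\lambda_h\le\epsilon/(10D^2)$. Put $s=\lceil2\ln(2/\rho)\rceil$ and $s_0=\lceil2\ln(50\kappa)\rceil$.

A *level-$i$ objective* is a function $\phi=F+\text{affine}+\frac{\lambda_i}2\|\cdot\|^2$. A point $a$ and the vector $v=\nabla\phi(a)$ determine it up to a constant. The routines SOLVE$_i$ and EPOCH$_i$ approximately minimize the objective given by $(a,v)$.

**Algorithm 1: Nested training.**
```
MAIN:  x ← 0; repeat s_0 times:
           ĝ ← plain request at x, of quality θ_h
           x ← EPOCH_h(x, ĝ + λ_h x)
       return x

SOLVE_0(a,v):  return a − v/(L + λ_0)

SOLVE_i(a,v):  x ← a; repeat s times:
           ĝ ← difference request at (x,a), of quality θ_i
           x ← EPOCH_i(x, v + ĝ + λ_i(x − a))
       return x

EPOCH_i(a,v):  x, z ← a;  β ← λ_{i−1} − λ_i
       for t = 1,…,T:
           η ← 2/(t+1);  y ← (1−η)x + ηz
           x ← SOLVE_{i−1}(a, v + β(a − y))
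           z ← z + (x − y)/η
       return x
```

### C. Convergence Analysis

The sequence of qualities is fixed in advance. Define the *price* of the scheme as the sum of $1+\theta^{-1/2}$ over its requests.

*Lemma 1:* If $P$ exceeds the price, the scheme finishes within $R$ rounds.

*Proof:* Suppose it does not. Split the interval of each completed request into its last round and the remainder. A nonempty remainder has blind weight above $\theta$, so it costs at most $\theta^{-1/2}$. The same holds for the interval of the unfinished request. This partition costs at most the price. ∎

**Theorem 1:** Let Assumptions 1 and 2 hold, with $\kappa\ge16$ and $\sigma^2\le L\epsilon$. Consider any of the following cases:

(a) the fleet model, with $\chi=16$;

(b) the population model with each vehicle active in at most one round, with $\chi=16$;

(c) the population model with quadratic losses, with $\chi=C\ln(d\kappa)$.

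On every trace with
$$
P\ge\sqrt{\chi\kappa}\;e^{C\sqrt{\ln\kappa\ln\ln\kappa}},\tag{1}
$$
Algorithm 1 finishes, and its output satisfies $F(x)-F(w^*)\le\epsilon$ with probability at least $4/5$.

*Proof:* See Appendix A. ∎

*Remark 1:* For $\sigma=0$ and bounded $\chi$, the error is $LD^2P^{-2+o(1)}$. If $\sigma^2>L\epsilon$, the theorem applies with $L$ replaced by $\sigma^2/\epsilon$. We do not claim that the resulting bound is tight.

## IV. Limits on the Training Delay

### A. Lower Bound

A scheme is *zero-respecting* if every query point, upload and output is supported on coordinates in which a nonzero entry has already been seen. For the server, this means seen in a received upload. For a vehicle, it means seen by the server or in one of the vehicle's own gradients. Algorithm 1 is zero-respecting, and its masks are independent of the losses.

**Theorem 2:** Fix either data model and any trace, which the scheme may know in advance.

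(i) For every $Q$ there is a dimension $d\le\mathrm{poly}(Q,P,1/\alpha_{\min})$ with the following property. For every randomized scheme making at most $Q$ evaluations in total, some instance forces, with probability at least $3/4$,
$$
F(\hat w)-F(w^*)\ge\frac{c\,\alpha_{\min}^2LD^2}{P^2\ln^2(2P/\alpha_{\min})}.
$$

(ii) For zero-respecting schemes with masks independent of the losses, and any number of evaluations, the same holds in a dimension $d\le\mathrm{poly}(P,1/\alpha_{\min})$ with the bound
$$
F(\hat w)-F(w^*)\ge\frac{cLD^2}{P^2\ln^2(2P)}.
$$

The instances are quadratic, satisfy Assumptions 1 and 2, and have $\sigma=0$.

*Proof:* See Appendix B. ∎

*Remark 2:* The experiments in [1] impose $\alpha_{\min}=0.1$, so the extra factor in (i) is a constant there. In the cases of Theorem 1, and up to the stated factors, the optimal training delay is the first round at which the depth reaches $\sqrt{LD^2/\epsilon}$.

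### B. Arbitrary Heterogeneity and Non-Convex Losses

Consider the fleet model with full uploads. Let $t_0\le R$ be the first round by which every vehicle has been active. Let $P_0$ be the depth of the rounds $t_0,\dots,R$. Define $P_1$ in the same way, with cost $q(I)^{-1}$ in place of $q(I)^{-1/2}$.

**Theorem 3:** In this setting, with no bound on heterogeneity, the following hold.

(i) Under Assumptions 1 and 2, error $\epsilon\le LD^2/16$ is attainable if $P_0$ satisfies (1) with $\chi=16$. Conversely, every randomized scheme with at most $Q$ evaluations has error at least $cLD^2/P_0^2$, with probability at least $3/4$, on some instance of dimension $\mathrm{poly}(Q,P_0)$.

(ii) Under Assumption 1 and $F(0)-\inf F\le\Delta$, let $S=\lceil11L\Delta/\epsilon^2\rceil$. A zero-respecting scheme finds $x$ with $\|\nabla F(x)\|\le\epsilon$ whenever $P_1>S(2+\ln S)$. Conversely, on some instance, every zero-respecting scheme outputs a point with $\|\nabla F\|^2\ge cL\Delta/P_1$.

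*Proof:* See Appendix C. ∎

## V. Proposed Selection Algorithm

We now let the server choose the trace. In round $r$ it learns a compact set $\mathcal A^r$ of feasible ratio vectors, independent of the losses. For example, if vehicle $k$ could send $\mu_k^r$ models using the whole band, the bandwidth constraint is $\sum_k\alpha_k/\mu_k^r\le1$.

Put $V(A)=\sum_k\min\{1,A_k\}$. The *greedy rule* chooses $\alpha\in\mathcal A^r$ maximizing $V(A+\alpha)$, where $A$ records the uploads so far for the current request. Under the bandwidth constraint, it serves unfinished vehicles in decreasing order of rate.

**Corollary 1:** In case (c) of Theorem 1, Algorithm 1 with the greedy rule meets the same guarantee whenever *some* feasible trace satisfies (1), with a larger constant $C$.

*Proof:* We use the classical greedy argument [22]. Let $I$ be an initial part of a request. Let $A^r$ be the greedy totals after round $r$, and let $A$ be the totals at the end of $I$. For any feasible trace $\tilde\alpha$, coordinatewise concavity and the greedy choice give
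$$
V\Big(\sum_{r\in I}\tilde\alpha^r\Big)\le V(A)+\sum_{r\in I}\big[V(A^{r-1}+\tilde\alpha^r)-V(A^{r-1})\big]\le2V(A).
$$
Suppose the scheme does not finish. Then the partition in Lemma 1 costs at most $\sqrt2$ times the price under every feasible trace. This contradicts (1).

The greedy trace is independent of the losses, so the accuracy analysis is unchanged. ∎

By Theorem 2, a schedule computed offline from perfect mobility and channel forecasts can therefore gain only the factors that separate Theorems 1 and 2.

## VI. Case Studies

We evaluate the bounds analytically. Rates are in high dimension and omit the factors separating the upper and lower bounds.

*1) A Fleet Leaving the Segment:* Equally weighted vehicles with full uploads are all present in round $1$. A fraction $t/\tau$ has left for good after round $t$, and $R=\tau$. An interval starting at round $t+1$ has blind weight $t/\tau$. Hence
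$$
P_0\asymp\min_{t\ge1}\big(t+\sqrt{\tau/t}\big)\asymp\tau^{1/3},\qquad P_1\asymp\min_{t\ge1}(t+\tau/t)\asymp\tau^{1/2}.
$$
The optimal convex error is $LD^2\tau^{-2/3}$, against $LD^2\tau^{-2}$ if everyone stayed. For non-convex losses and zero-respecting schemes, the optimal squared gradient norm is $L\Delta\tau^{-1/2}$.

*2) Steady Flow:* Take the population model with quadratic losses and $\sigma=0$. Always $K$ vehicles are present, and each stays $\tau\le R$ rounds with ratio $\alpha$. Put $\nu=K\min\{\alpha,1/\tau\}$ and assume $\nu R\ge1$.

An interval of $j$ rounds has $\sum_ka_k\ge\nu j$, and the whole trace has $\sum_ka_k\le2\nu R$. So $P\asymp\min\{R,\sqrt{\nu R}\}$, and the optimal error is
$$
LD^2\left(\frac1{R^2}+\frac{\max\{\tau,1/\alpha\}}{KR}\right).
$$
Sparsification is thus free down to $\alpha=1/\tau$. At fixed density, faster traffic brings no further gain once $\tau\le1/\alpha$.

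*3) Two-Speed Traffic:* Keep the same data model, with full uploads and $R=bg$ for integers $b,g\ge2$. A group of $g^2$ slow vehicles stays throughout. In every $g$-th round, a platoon of $bg^2$ new vehicles passes.

The slow vehicles alone have depth at most $g$, and the platoons alone at most $2b$. Now take both together.

- An interval of several rounds with no platoon has length below $g$ and cost $g$.
- An interval of several rounds with $i\ge1$ platoons has length at most $2ig$ and cost at least $ig$.

Hence $P\ge bg/2$. If each slow vehicle were used in only one round, cutting at the platoons would give $P\le2b+g\sqrt b$.

For $b=g$, either kind of traffic alone leaves error at least $LD^2/R$. Using each vehicle once leaves at least $LD^2/R^{3/2}$. Algorithm 1 attains $LD^2/R^2$. Long dwell times therefore give a polynomial speed-up here, but only together with the platoons.

## VII. Conclusion

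In the settings above, contact depth determines the attainable convergence rate on each mobility trace. Three questions remain open. The first is the population model with non-quadratic losses and long dwell times. The second is the exact role of large $\sigma$ outside Theorem 3. The third is whether the subpolynomial factor in (1) can be made logarithmic.

## Appendix A: Proof of Theorem 1

Write $\Gamma_\phi=\phi-\min\phi$. Let $H=\nabla^2F$ in case (c), and $H=0$ otherwise. Put $\|\xi\|_i^2=\xi^\top(H+\lambda_iI)^{-1}\xi$. Every level-$i$ objective is $1$-strongly convex in the norm dual to $\|\cdot\|_i$.

*Lemma 2:* Consider a difference request at $(x,a)$ of quality $\theta_i$, with error $\xi=\hat g-\nabla F(x)+\nabla F(a)$. For every level-$i$ objective $\phi$ determined by the past, conditionally on the past,
$$
\mathbb E\|\xi\|_i^2\le\rho^2\big(\Gamma_\phi(x)+\Gamma_\phi(a)\big).\tag{2}
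$$
In case (c), this holds conditionally on the losses, for all requests at once, on an event $\mathcal G$ of probability at least $0.9$.

*Proof:* Let $z$ minimize $\phi$, and write $\theta=\theta_i$. A convex $L$-smooth $f$ satisfies
$$
\|\nabla f(x)-\nabla f(z)\|^2\le2L\,[f(x)-f(z)-\langle\nabla f(z),x-z\rangle].
$$
So the mean of $\|g_k\|^2$ is at most $4L(\Gamma_\phi(x)+\Gamma_\phi(a))$.

*Case (a).* The set $X$ is light. Otherwise it contains a minimal subset $S$ with $\sum_Sa_k\ge1$, and then $\gamma(S)>2\theta$. But $S$ is the union of a light set and a light singleton, so $\gamma(S)\le2\theta$.

Hence $\gamma(X)\le\theta$, and the squared bias is at most $\theta\sum\gamma_k\|g_k\|^2$. The variance is
$$
\sum_{k\notin X}\gamma_k^2(a_k^{-1}-1)\|g_k\|^2\le2\theta\sum_k\gamma_k\|g_k\|^2.
$$
This gives (2).

*Case (b).* The active vehicles are independent of the past. The estimate is unbiased, with variance at most $\theta\,\mathbb E\|g_k\|^2$.

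*Case (c).* Let $H_k=\nabla^2f_k$, $n=\sum a_k\ge1/\theta$ and $\hat H=\sum a_kH_k/n$. The weights depend only on the trace. Put $W=H+\lambda_iI$ and $\vartheta=L\theta/\lambda_i=\rho^2/\chi$.

The matrix $W^{-1/2}(\hat H-H)W^{-1/2}$ is a sum of independent centered symmetric matrices. Each has norm at most $\vartheta$, and the sum of their expected squares has norm at most $\vartheta$. By the matrix Bernstein inequality [23], its norm exceeds $t$ with probability at most $2d\exp(-t^2/(2\vartheta+2\vartheta t/3))$.

For $t^2=\rho^2/8$, this probability is at most $2de^{-3\chi/64}$. There are $\kappa^{O(1)}$ requests, as counted below, so a union bound gives $\mathcal G$.

On $\mathcal G$, for every $u=x-a$, the squared bias in $\|\cdot\|_i$ is at most $t^2u^\top Wu$. The mask variance is at most $\vartheta u^\top\hat Hu\le2\vartheta u^\top Wu$. Finally, $u^\top Wu\le4(\Gamma_\phi(x)+\Gamma_\phi(a))$ and $4(t^2+2\vartheta)\le\rho^2$. ∎

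*Lemma 3:* For the objective $\phi$ given by $(a,v)$, the output of SOLVE$_i$ satisfies $\mathbb E\Gamma_\phi\le\rho\Gamma_\phi(a)$. For $i\ge1$, the output of EPOCH$_i$ satisfies $\mathbb E\Gamma_\phi\le\Gamma_\phi(a)/8$.

*Proof:* SOLVE$_0$ is a gradient step, which multiplies the gap by at most $L/(L+\lambda_0)\le\rho$. Assume the claim for SOLVE$_{i-1}$. Write $\Gamma=\Gamma_\phi$, and let $x^*$ minimize $\phi$.

*The epoch.* Step $t$ applies SOLVE$_{i-1}$ to $\psi=\phi+\frac\beta2\|\cdot-y\|^2$. Let $\bar x$ minimize $\psi$, let $\delta=\Gamma_\psi(x_t)$, and put $u=(1-\eta_t)x_{t-1}+\eta_tx^*$. Then
$$
u-y=\eta_t(x^*-z_{t-1}),\qquad u-x_t=\eta_t(x^*-z_t).
$$
Strong convexity of $\psi$ gives $\frac\beta2\|x_t-\bar x\|^2\le\delta$. With convexity of $\phi$, it also gives
$$
\Gamma(x_t)+\tfrac\beta2\|u-\bar x\|^2\le\delta+(1-\eta_t)\Gamma(x_{t-1})+\tfrac\beta2\eta_t^2\|z_{t-1}-x^*\|^2.
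$$
Define $V_0=\frac\beta2\|a-x^*\|^2$ and $V_t=\Gamma(x_t)/\eta_t^2+\frac\beta2\|z_t-x^*\|^2$. We have
$$
\|u-x_t\|^2\le(1+1/T)\|u-\bar x\|^2+(1+T)\|x_t-\bar x\|^2.
$$
Also $\eta_1=1$, and $(1-\eta_t)/\eta_t^2\le\eta_{t-1}^{-2}$ for $t\ge2$. Therefore
$$
V_t\le(1+1/T)V_{t-1}+T^3\delta.
$$
Since $\beta\le B^2\lambda_i$ and $y$ lies between $x_{t-1}$ and $z_{t-1}$,
$$
\Gamma_\psi(a)\le\Gamma(a)+\beta\|a-x^*\|^2+\beta\|y-x^*\|^2\le3B^2(\Gamma(a)+V_{t-1}).
$$
By induction, $\mathbb E\delta\le\rho\,\mathbb E\Gamma_\psi(a)$. As $3\rho B^2T^3\le1/T$, the quantity $\Gamma(a)+\mathbb EV_t$ grows by a factor of at most $1+2/T$ per step. Since $V_0\le B^2\Gamma(a)$,
$$
\mathbb E\Gamma(x_T)\le4e^2(1+B^2)T^{-2}\,\Gamma(a)\le\Gamma(a)/8.
$$

*The restarts.* An error $\xi$ makes the epoch work on $\phi'=\phi+\langle\xi,\cdot\rangle$. For every $x$,
$$
\Gamma(x)\le\Gamma_{\phi'}(x)+\|\xi\|_i\sqrt{2\Gamma(x)}.
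$$
So $\Gamma\le2\Gamma_{\phi'}+2\|\xi\|_i^2$, and the same holds with $\phi$ and $\phi'$ exchanged. One request followed by one epoch therefore maps $x$ to a point $x^+$ with
$$
\mathbb E\Gamma(x^+)\le\tfrac12\mathbb E\Gamma(x)+3\,\mathbb E\|\xi\|_i^2.\tag{3}
$$
By (2), the right side is at most $0.6\,\mathbb E\Gamma(x)+3\rho^2\Gamma(a)$. After $s$ repetitions, the expected gap is at most $(\rho/2+7.5\rho^2)\Gamma(a)\le\rho\Gamma(a)$. ∎

*Accuracy.* In MAIN, take $\phi=F+\frac{\lambda_h}2\|\cdot\|^2$. Then $\Gamma(0)\le LD^2/2$ and $\Gamma(w^*)\le\epsilon/20$.

The estimate is linear in the vectors $g_k$, so its error is $\xi_1+\xi_0$. Here $\xi_1$ is the error of a difference request at $(x,w^*)$, and $\xi_0$ is the error for the fixed vectors $\nabla f_k(w^*)$. The calculations in cases (a) and (b) of Lemma 2 give
$$
\mathbb E\|\xi_0\|_h^2\le3\theta_h\sigma^2/\lambda_h\le\rho^2\epsilon.\tag{4}
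$$
In case (c), (4) holds after averaging over the losses, because $\xi_0$ does not depend on the iterates. In that case we multiply all quantities by the indicator of $\mathcal G$.

By (2)–(4), $\mathbb E\Gamma(x^+)\le0.6\,\mathbb E\Gamma(x)+7\rho^2\epsilon$. After $s_0$ repetitions, $\mathbb E\Gamma(x)\le\epsilon/20$. Since $F(x)-F(w^*)\le\Gamma(x)+\epsilon/20$, Markov's inequality gives the stated probability.

*Price.* For $1\le i\le h$, there are $s_0(sT)^{h-i}$ requests at level $i$. Each has $\theta_i^{-1/2}=\sqrt{\chi/\rho}\,B^i$. Moreover $B^h\le B\sqrt{10\kappa/\rho}$. The price is thus at most
$$
Cs_0\sqrt{\chi\kappa}\,B^7(20s)^h.
$$
Here $s=O(\ln B)$ and $h=\ln\kappa/(2\ln B)+O(1)$. So the price is below the right side of (1), and the number of requests is $\kappa^{O(1)}$. Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

### A. A Chain Matched to the Trace

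Take an optimal partition $I_1,\dots,I_J$, with costs $c_j$. Note that $J\le P$. Put $\ell=9+\lceil\log_2P\rceil$. The chain has $E=2\ell J$ *links*, and the $j$-th *segment* of $2\ell$ links corresponds to $I_j$. Links are assigned to vehicles as follows.

- *Fleet model.* If $I_j$ has several rounds, take a heaviest light set. If it is a single round, take the whole fleet. If the chosen set weighs more than $1/2$, shrink it to a weight in $[1/4,1/2]$, which is possible because $\gamma_k\le1/2$. Call the result $S_j$. The links of segment $j$ are held alternately by $S_j$ and its complement, starting with $S_j$.
- *Population model.* Each vehicle draws a fair parity. It holds each link of that parity in segment $j$ independently with probability $1/(4c_j^2)$.

In both models, *no vehicle holds two consecutive links of one segment*. Let $p_e$ be the weight, or the probability, of the holders of link $e$. Put $\varsigma_e=p_e^{-1/2}$ and $\varsigma_{E+1}=0$. Then $Z=\sum_e\varsigma_e\le6\ell P$.

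Let $U_1,\dots,U_E$ be orthogonal $N\times N$ matrices and $u_0$ a fixed unit vector. Put $u_e=U_eu_{e-1}$. The model has blocks $w_e\in\mathbb R^N$. Set $v_0=u_0$ and $v_e=w_e/\sqrt{\mu_e}$, and define
$$
\mu_e=\frac{(\varsigma_e+\varsigma_{e+1})D^2}{2Z},\qquad\omega_e=\frac{L\varsigma_eD^2}{4Z},\qquad
f_k=\sum_{e\text{ held by }k}\frac{\omega_e}2\|v_e-U_ev_{e-1}\|^2 .
$$
Each $f_k$ is $L$-smooth, since $2(\omega_e+\omega_{e+1})=L\mu_e$. All losses vanish at the point $v_e=u_e$, whose squared norm is $\sum\mu_e\le D^2$. The triangle and Cauchy–Schwarz inequalities give
$$
F(w)\ge\frac{\|v_E-u_E\|^2}{2\sum_e(p_e\omega_e)^{-1}}=\frac{LD^2}{8Z^2}\|v_E-u_E\|^2.\tag{5}
$$
It suffices to show that $\|v_E-u_E\|^2\ge1/2$ at the output, with probability at least $3/4$, for a random instance. Averaging then gives a fixed instance.

### B. Arbitrary Schemes

*Reduction to full uploads.* Round every nonzero ratio up to one, which only helps the scheme. This multiplies the depth by at most $3/\alpha_{\min}$.

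In the population model, $\sum a_k$ grows by a factor of at most $1/\alpha_{\min}$. In the fleet model, a light set is active in fewer than $1/\alpha_{\min}$ rounds of its interval. Cut out those rounds as singletons. The set is silent in each remaining piece. So we may assume full uploads and build the chain for the rounded trace.

*Walls.* Let the $U_e$ be independent and Haar distributed, with $N=2Q(1+20E)$. Condition on the assignment of links and on the scheme's random bits. An evaluation of $f_k$ can be simulated by one product with $U_e$ and one with $U_e^\top$, for each link that $k$ holds. We reveal all these products to everyone.

We divide the execution into stages. Each stage has a *wall*, a link whose matrix is not queried during that stage.

- An interval $I_j$ of several rounds is one stage. In the fleet model, $S_j$ is silent, so the first link of segment $j$ is a wall. In the population model, condition on the parities. Each link of the segment then has an active holder with probability at most $1/4$, independently. Hence all these intervals have walls, except with probability $J4^{-2\ell}\le2^{-9}$.
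- A single round is two stages. Let $e$ be the first link of its segment. Vehicles act independently given the broadcast, so we may first run those that do not hold $e$. The remaining vehicles do not hold $e+1$. The walls are $e$ and $e+1$.

The walls strictly increase from stage to stage.

*The potential.* Given a transcript $\mathcal T$ of products, $U_e$ is known on a subspace $Y_e(\mathcal T)$ of dimension at most $2Q$. This subspace is spanned by the forward inputs and the backward outputs.

Conditionally on $\mathcal T$, the matrices remain independent, and $U_e$ is a Haar isometry from $Y_e^\perp$ to $(U_eY_e)^\perp$. This follows by induction on the queries, since conditioning a Haar isometry on one image leaves it Haar on the orthogonal complement.

Write $\Pi_Y$ for the projection onto $Y$, and define
$$
b_e(\mathcal T)=\max_{\dim Y\le2Q}\mathbb E\big[\|\Pi_Yu_e\|^2\mid\mathcal T\big].
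$$
Given $\mathcal T$ and $u_{e-1}$, the vector $U_e\Pi_{Y_e^\perp}u_{e-1}$ has mean zero and covariance at most $I/(N-2Q)$. With $\zeta=2Q/(N-2Q)=1/(20E)$, we get
$$
b_e(\mathcal T)\le\mathbb E\big[\|\Pi_{Y_e(\mathcal T)}u_{e-1}\|^2\mid\mathcal T\big]+\zeta\le b_{e-1}(\mathcal T)+\zeta.\tag{6}
$$
Suppose a stage with wall $e$ extends $\mathcal T$ to $\mathcal T'$. Then $Y_e(\mathcal T')=Y_e(\mathcal T)$, so the first inequality in (6) gives
$$
\mathbb Eb_e(\mathcal T')\le\mathbb Eb_{e-1}(\mathcal T)+\zeta.
$$
For the first wall, $Y_e=\{0\}$, so $b_e\le\zeta$ after the first stage. Between walls, apply (6). For the final transcript we obtain $\mathbb Eb_E\le E\zeta=1/20$.

The output is determined by that transcript. So, with probability at least $0.9$, the squared cosine between $v_E$ and $u_E$ is at most $1/2$. Then $\|v_E-u_E\|^2\ge1/2$, and (5) proves (i).

### C. Zero-Respecting Schemes

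Use the original trace, with $N=1$ and $U_e=u_0=1$. Take $d=\max\{20E^2,\lceil1/\alpha_{\min}\rceil\}$. Place each *node* $w_e$ at an independent uniform coordinate $i_e$. A collision has probability at most $1/40$, and we count it as a failure. Condition on the masks. Each has at most $2\alpha_k^rd$ coordinates.

Let the *front* be the largest node index that the server has seen, initially $0$. A vehicle can get beyond the front only along consecutive links that it holds.

Let $e$ be a link that is not last in its segment. A holder of $e$ does not hold $e+1$. So the front can pass from below $e$ only to $e$ itself, and only in a round in which some holder of $e$ has $i_e$ in its mask.

We show by induction that, after $I_j$, the front has not reached the end of segment $j$. For a single round this is immediate. Otherwise, reaching the end requires crossing the $\ell$ odd-numbered links of the segment, in increasing rounds of $I_j$.

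- *Fleet model.* Let $\pi_r$ be the fraction of coordinates in the masks of $S_j$ in round $r$. Since $S_j$ is light, $\sum_{r\in I_j}\pi_r\le2$. The probability of these crossings is at most $2^\ell/\ell!\le2^{-\ell}$.
- *Population model.* Condition on the parities. For each link $e$, some holder has $i_e$ in a mask during $I_j$ with probability at most $\sum_k2a_k/(4c_j^2)\le1/2$. These events are independent, so the probability is again at most $2^{-\ell}$.

A union bound shows that the output has $v_E=0$ with probability at least $1-1/40-2^{-9}$. Now (5) proves (ii). ∎

## Appendix C: Proof of Theorem 3

*Part (i), upper bound.* Collect every $\nabla f_k(0)$ by round $t_0$. The remaining rounds have depth at least $P_0-1$. Run Algorithm 1 on them, answering each plain request by $\nabla F(0)$ plus a difference request at $(x,0)$.

The only error comes from the silent vehicles, whose weight is at most $\theta_h$. In the splitting of Appendix A, $\xi_0$ is now the error for the vectors $\nabla f_k(w^*)-\nabla f_k(0)$. So $\|\xi_0\|\le\theta_hLD$ and $\|\xi_0\|_h^2\le\rho^4\lambda_hD^2\le\rho^2\epsilon$. This replaces (4), the only place where $\sigma$ was used.

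*Part (i), lower bound.* Build the fleet chain for the rounds $t_0,\dots,R$ with $\ell=1$, which suffices for the walls. Prepend one link held by everyone.

Remove the linear part of that link from all losses. Give it, divided by $\gamma_k$, to a vehicle $k$ that is first active in round $t_0$. This changes neither $F$ nor any Hessian, and the new link is a wall before round $t_0$. Appendix B-B now applies with $Z\le CP_0$.

*Part (ii), upper bound.* The server broadcasts its current point, initially $0$. As in [4], it stores the latest gradient of each vehicle. Let $\hat g$ be their weighted sum, and let $n_k$ be the number of steps taken since vehicle $k$ last uploaded.

From round $t_0$ on, the server acts at the end of each round as follows.

- If $\sum\gamma_kn_k>1$, it waits.
- Otherwise, if $\|\hat g\|\le3\epsilon/4$, it stops.
- Otherwise, it moves a distance $\epsilon/(4L)$ along $-\hat g$.

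Whenever it does not wait, $\|\hat g-\nabla F\|\le\epsilon/4$. So stopping is correct, and each step lowers $F$ by at least $3\epsilon^2/(32L)$. There are at most $S$ steps.

Suppose the server never stops, and let the steps occur in rounds $r_1<r_2<\cdots$, where $r_1=t_0$. In a waiting round $r$ that follows $j$ steps,
$$
1<\sum_k\gamma_kn_k=\sum_{i=1}^jq\big((r_{j-i+1},r]\big).
$$
So for some $i$, the interval $(r_{j-i+1},r]$ costs at most $i(1+\ln S)$. Together with the single round $r_{j-i+1}$, it contains $i$ steps.

Cover the rounds backwards from $R$ by such pieces, using a single round whenever the current endpoint is a step. This gives $P_1\le S(2+\ln S)$, a contradiction.

*Part (ii), lower bound.* We use the link function of Carmon et al. [24]:
$$
\Lambda(u,v)=\Psi(-u)\Phi(-v)-\Psi(u)\Phi(v).
$$
Here $\Phi(v)=\sqrt e\int_{-\infty}^ve^{-t^2/2}dt$. Also $\Psi(u)=\exp(1-(2u-1)^{-2})$ for $u>1/2$, and $\Psi(u)=0$ otherwise.

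The function $\Lambda$ and its second derivatives are bounded. It is nonincreasing in both arguments and vanishes for $|u|\le1/2$. Moreover, $\partial_v\Lambda\le-1$ whenever $|u|\ge1$ and $|v|<1$.

Assign links as in part (i), using an optimal partition for $P_1$. Then $\sum_e1/p_e\le CP_1$. With one coordinate per node, put
$$
\nu_e=\frac{C\epsilon}L\max_{e'}\frac{2^{-|e-e'|}}{p_{e'}},\qquad v_e=w_e/\nu_e,\qquad v_0=1.
$$
Each holder of link $e$ receives the term $(\epsilon\nu_e/p_e)\Lambda(v_{e-1},v_e)$. Adjacent scales $\nu_e$ differ by a factor of at most two, so all losses are $L$-smooth. Also
$$
F(0)-\inf F\le C\epsilon\sum_e\nu_e\le C\epsilon^2P_1/L,
$$
which is at most $\Delta$ for $\epsilon^2=cL\Delta/P_1$.

As before, move the linear part at $0$ of the first link to a vehicle first active in round $t_0$. The front then stays at $0$ before that round. Afterwards, it never passes the first link of a segment during the corresponding interval. Indeed, either the holders of that link are silent or the interval is a single round.

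So the last node is zero at the output. At the first node $e$ with $|v_e|<1$, we have $\partial F/\partial w_e\le-\epsilon$. ∎

## References

[1] H. Tu, W. Wu, L. Chen, L. Li, X. Chen, and X. Shen, "FL in motion: Accelerating FL via mobility-aware vehicle selection and sparse training," *IEEE Trans. Mobile Comput.*, 2026.

[2] M. F. Pervej, R. Jin, and H. Dai, "Resource constrained vehicular edge federated learning with highly mobile connected vehicles," *IEEE J. Sel. Areas Commun.*, 2023.

[3] J. Yan, T. Chen, Y. Sun, S. Zhou, and Z. Niu, "FedPGT: Progressive gradient transmission for vehicular federated learning over time-varying channels," 2026, *arXiv:2609.18089*.

[4] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[5] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *Proc. NeurIPS*, 2022.

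[6] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," 2026, *arXiv:2609.04763*.

[7] B. Woodworth and N. Srebro, "An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning," in *Proc. NeurIPS*, 2021.

[8] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," 2026, *arXiv:2610.38354*.

[9] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[10] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," in *Proc. ICLR*, 2025.

[11] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, 1992.

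[12] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *Proc. NeurIPS*, 2015.

[13] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Comput. Optim. Appl.*, 2022.

[14] D. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

[15] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *J. Mach. Learn. Res.*, 2020.

[16] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," in *Proc. ICML*, 2020.

[17] S. Alam, L. Liu, M. Yan, and M. Zhang, "FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction," in *Proc. NeurIPS*, 2022.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

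[19] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[20] A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," in *Proc. NeurIPS*, 2024.

[21] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[22] M. Fisher, G. Nemhauser, and L. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Program. Study*, 1978.

[23] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[24] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.
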